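# SVRG versus SGD on Interpolating Quadratics: A Constant-Factor Limit on the Rate and an Order-$n$ Gap at Finite Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG spends extra gradient evaluations to remove noise from the updates of stochastic gradient descent (SGD). When the model interpolates its training data, this noise already vanishes at the solution. An earlier comparison concluded, from a Gaussian model and from experiments, that SGD then always wins. We study how far this conclusion holds for finite sums of $n$ convex quadratics with a common minimizer, with independent minibatches and no momentum.

We first prove a lower bound for SVRG on every such dataset. If last-iterate SVRG converges in mean square with some constant learning rate, batch size and snapshot interval, then SGD converges with the same learning rate per gradient evaluation, up to an absolute constant. Consequently, for condition number at least 4, small target loss and worst-case initialization, SVRG saves at most a constant factor in compute.

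We then show that this fails for a fixed initialization. On an explicit least squares problem, SVRG reaches a target loss with $\Omega(n)$ times less compute than SGD under any preset schedule of batch sizes and of learning rates at most $2/\lambda_{\max}$. Full-batch gradient descent is included, and against it the order $n$ is the largest possible.

## 1 Introduction

Large training problems are usually solved by SGD, whose cheap updates carry sampling noise. SVRG (Johnson & Zhang, 2013) cancels part of this noise using a full gradient computed at a periodically refreshed snapshot. It converges linearly on strongly convex problems where SGD with a constant learning rate stalls. On overparameterized problems, however, SGD also converges linearly (Schmidt & Le Roux, 2013; Ma et al., 2018). The question is then whether the control variate is worth its cost.

The paper *A non-asymptotic comparison of SVRG and SGD*, cited below as [NAC], compares the two methods at equal numbers of gradient evaluations. It identifies a dilemma: a learning rate that shrinks the error quickly also makes the snapshot stale quickly. It concludes that SGD dominates SVRG at every budget in the overparameterized regime. The evidence is a numerical evaluation of second-moment formulas for streaming Gaussian data, together with experiments on finite datasets.

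On a finite dataset this conclusion is not obvious. The snapshot gradient is exact, so in directions of low curvature SVRG removes almost all of the noise. This might permit a much larger learning rate than SGD tolerates. We prove that, per gradient evaluation, it never does by more than a constant factor. We also show that the removed noise can matter greatly at a finite accuracy. Our contributions, all for interpolating convex quadratics and independent minibatches, are as follows:

- We prove that mean-square convergence of SVRG with learning rate $\alpha$, batch size $b$ and snapshot interval $T$ forces $\alpha\le 32(2b+n/T)\,\eta_*$. Here $\eta_*$ is the stability threshold of single-sample SGD on the same dataset. Nothing is assumed about the data distribution, the norms of the examples or the spectrum (Theorem 4).
- We deduce that tuned SGD needs at most 400 times the compute of tuned SVRG. This holds on each dataset with condition number at least 4, for worst-case initialization and every target loss below an explicit level (Corollary 5).
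- We construct a dataset and an initialization on which SVRG is $\Omega(n)$ times cheaper than every preset SGD schedule with learning rates at most $2/\lambda_{\max}$, even with iterate averaging. A matching $O(n)$ bound holds on all datasets (Theorem 6).

### 1.1 Related Works

**Variance reduction under interpolation.** Ma et al. (2018) observed that interpolation gives SGD a form of automatic variance reduction, and compared its upper bound with that of SVRG. Dubois-Taine et al. (2021) pointed to the cost of the snapshots in this regime. Defazio & Bottou (2018) measured the failure of SVRG on deep networks. Comparing upper bounds does not exclude datasets on which SVRG greatly outperforms its guarantee. Oracle lower bounds (Woodworth & Srebro, 2016; Novoselov et al., 2026) concern specially built hard instances, so they do not exclude such datasets either. To our knowledge, Theorem 4 is the first bound on finite-sum SVRG in terms of SGD that holds on every instance and for all convergent constant hyperparameters.

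**Dynamics of SGD and quadratic models.** The second-moment operator of SGD at an interpolating minimum was studied by Ma & Ying (2021). Mulayoff & Michaeli (2024) used its self-adjointness and positivity to find the exact stability threshold, and we use the same two properties. The operator of SVRG is not self-adjoint, which is the main difficulty here. The seminorm in our proof is the operator Hilbert space norm of Pisier (1996). We prove the facts about it that we need. Instance-wise comparisons of SGD with ridge regression appear in Zou et al. (2021).

**Fluctuations at finite time.** Zou et al. (2022) decomposed the risk of multi-pass SGD into that of gradient descent and a fluctuation term. Jin et al. (2022) showed that, for linear inverse problems and under conditions on the matrix and the step size, SVRG has smaller iterate variance than SGD. Our example uses this effect. What it adds is a lower bound on compute against whole schedules, with the optimal order in $n$.

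## 2 Preliminary

### 2.1 Notations

We minimize $L=\frac1n\sum_{i=1}^nL_i$, with $n\ge2$. Minibatches have size at most $n$. They are drawn uniformly, with or without replacement, and independently across iterations. Let $\hat L_t$ be the average loss on the minibatch at iteration $t$. SGD with learning rate $\eta$ performs
$$\theta^{(t+1)}=\theta^{(t)}-\eta\nabla\hat L_t(\theta^{(t)}).$$
SVRG with parameters $(\alpha,b,T)$ uses batch size $b$ and, for $mT\le t<(m+1)T$, performs
$$\theta^{(t+1)}=\theta^{(t)}-\alpha\Big(\nabla\hat L_t(\theta^{(t)})-\nabla\hat L_t(\theta^{(mT)})+\nabla L(\theta^{(mT)})\Big).$$
Its outputs are the snapshots $\theta^{(mT)}$. As in [NAC], *cost* is the number of single-example gradients evaluated. The per-iteration cost of SVRG is therefore
$$B=2b+n/T.$$

Second moments live in the space of symmetric matrices with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a square matrix $K$, let $K^{\otimes}$ be the map $X\mapsto KXK^\top$. A linear map is *positive* if it preserves positive semidefinite (PSD) matrices. We use two different orders on maps:

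- $\Phi\le_+\Psi$ means that $\Psi-\Phi$ is positive.
- $\Phi\preceq\Psi$, for self-adjoint maps, means that $\langle X,\Phi X\rangle\le\langle X,\Psi X\rangle$ for all $X$.

We write $\rho$ for the spectral radius, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 The Interpolating Quadratic Model

We translate a common minimizer to the origin, so that
$$L_i(\theta)=\tfrac12\theta^\top H_i\theta,\qquad H_i\text{ PSD},\qquad \Sigma=\tfrac1n\textstyle\sum_iH_i .$$
Least squares is the case $H_i=x_ix_i^\top$. The kernel of $\Sigma$ affects neither the updates nor the loss, so we discard it. Let $\lambda_{\max}$ and $\mu>0$ be the extreme eigenvalues of $\Sigma$. We say that SVRG *converges* if $\mathbb E\|\theta^{(mT)}\|^2\to0$ from every initialization.

The Hessian $\hat H$ of a minibatch of size $b$ satisfies
$$\mathbb E(\hat H-\Sigma)^{\otimes}=c_b\Big(\tfrac1n\textstyle\sum_iH_i^{\otimes}-\Sigma^{\otimes}\Big),\tag{1}$$
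where $c_b=1/b$ with replacement and $c_b=\frac{n-b}{b(n-1)}$ without. In both cases $c_b\le1/b$, and $c_b\ge1/(2b)$ when $b\le n/2$.

### 2.3 The Dynamics of SGD

**Definition 1** (Operators for the dynamics). *Let $D=\alpha\Sigma$ and $P=I-D$. Define*
$$\mathcal P=P^{\otimes},\qquad \mathcal F=D^{\otimes},\qquad \mathcal A X=DX+XD,$$
$$\mathcal K=\tfrac{\alpha^2}{n}\textstyle\sum_iH_i^{\otimes},\qquad \mathcal N=c_b(\mathcal K-\mathcal F),\qquad \mathcal S=\mathcal P+\mathcal N .$$

All six maps are self-adjoint. In an eigenbasis of $D$, the maps $\mathcal P,\mathcal F,\mathcal A$ multiply the entry indexed by eigenvalues $(s,s')$ by $(1-s)(1-s')$, $ss'$ and $s+s'$ respectively.

SGD with learning rate $\eta=a\alpha$ and batch size $b'$ updates $\mathbb E[\theta\theta^\top]$ by the positive map
$$\mathcal R=I-a\mathcal A+a^2\big(\mathcal F+c_{b'}(\mathcal K-\mathcal F)\big).\tag{2}$$
For $a=1$ and $b'=b$, this map is $\mathcal S$.

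Let $\eta_*$ be the largest $\eta$ with $(\eta/\alpha)\mathcal K\preceq\mathcal A$. It depends only on the dataset. Single-sample SGD has bounded second moments exactly when $\eta\le\eta_*$ (Mulayoff & Michaeli, 2024, Theorem 5). We use that theorem only to interpret $\eta_*$.

On a finite dataset, an example cannot create noise in a direction without also adding curvature in that direction.

**Lemma 2** (Noise implies curvature). *$0\preceq\mathcal K\preceq n\mathcal F$.*

## 3 A Limit for SVRG

We first describe one outer loop.

**Lemma 3** (SVRG dynamics). *Let $\mathcal C_1=\mathcal N$ and $\mathcal C_\ell=\mathcal N\mathcal S^{\ell-2}\mathcal N$ for $\ell\ge2$. From one snapshot to the next, $\mathbb E[\theta\theta^\top]$ is updated by*
$$\mathcal V=\underbrace{\mathcal P^{T}}_{\text{gradient descent}}+\sum_{\ell=1}^{T-1}\sum_{t=1}^{T-\ell}\ \underbrace{\mathcal P^{T-\ell-t}}_{\text{decay}}\ \underbrace{\mathcal C_\ell}_{\text{noise burst}}\ \underbrace{(I-P^t)^{\otimes}}_{\text{drift from snapshot}}.\tag{3}$$

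The control variate appears only in the last factor. It weakens the start of a noise burst, but the burst then grows under $\mathcal S$, exactly as in SGD. This leads to our main result.

**Theorem 4** (Instance-wise limit on SVRG). *Consider any dataset as in Section 2.2 and any $(\alpha,b,T)$ for which SVRG converges.*

*(i) We have $\mathcal K\preceq32B\,\mathcal A$. Equivalently, $\alpha\le32B\,\eta_*$.*

*(ii) For any batch size $b'\le\min(B,n)$, SGD with $\eta=\alpha b'/(66B)$ satisfies, after cost $C$,*
$$\mathbb EL\le\tfrac12\|\Sigma\|_F\,\|\theta^{(0)}\|^2\exp\Big(-\frac{\alpha\mu C}{66B}\Big).$$

*(iii) From a unit eigenvector of $\Sigma$ with eigenvalue $\mu$, SVRG satisfies $\mathbb EL\ge\frac\mu2|1-\alpha\mu|^{2C/B}$ after cost $C$.*

Taking $b'=\lfloor B\rfloor$, when this is at most $n$, gives the comparison of [NAC] at equal per-iteration cost.

The constant 32 cannot be replaced by a number below 1. For $n$ orthonormal examples, $\eta_*=2$. With $b=T=1$, SVRG is gradient descent, has $B=n+2$, and converges for all $0<\alpha<2n$.

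The proof of (i) makes the dilemma of [NAC] quantitative. Directions that relax more slowly than an outer loop are protected by the control variate. By Lemma 2, however, they carry so little noise that an ordinary batch of size $O(n/T)$ controls them, and $n/T$ is what the snapshots cost per iteration. In faster directions, a batch that is too small for SGD makes the bursts in (3) grow exponentially.

It remains to show that this growth survives the snapshots. We do so by averaging each burst over its starting time. The average is symmetric under transposition, which reduces the spectral radius bound to a self-adjoint problem.

### 3.1 The Cost of Reaching a Given Loss

Let $C_{\rm SVRG}(\varepsilon)$ be the least cost at which some choice of $(\alpha,b,T)$ gives $\mathbb EL\le\varepsilon$ for all $\|\theta^{(0)}\|\le1$. Define $C_{\rm SGD}(\varepsilon)$ in the same way for single-sample SGD with a constant learning rate. The hyperparameters may depend on the dataset and on $\varepsilon$.

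**Corollary 5.** *If $\lambda_{\max}\ge4\mu$ and $0<\varepsilon\le\mu^2/(2\|\Sigma\|_F)$, then $C_{\rm SGD}(\varepsilon)\le400\,C_{\rm SVRG}(\varepsilon)$.*

These results also bear on noisy labels. After centering at the empirical minimizer, residuals add to the $L_i$ linear terms that sum to zero, and these cancel in the SVRG update. So, in the sense of Corollary 5, SVRG on a noisy least squares problem is at most a constant factor faster than SGD on the same inputs with the residuals removed.

## 4 An Example Where SVRG Wins

Corollary 5 takes the worst initialization, whose error decays at the rate set by $\mu$. A particular initialization may have no error in the slowest directions. It then matters how much noise a method deposits there.

Let $n\ge2^{13}$ be a power of two, and let $h_1,\dots,h_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. Set $H_i=x_ix_i^\top$, where
$$x_i=\Sigma^{1/2}h_i,\qquad\Sigma=\operatorname{diag}(1,n^{-2},n^{-4},\dots,n^{-4}),\qquad\theta^{(0)}=(n^{-2},1,0,\dots,0)^\top.\tag{4}$$
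The examples have equal norms. They are linearly independent, so the model can fit any labels.

**Theorem 6** (The largest speed-up from a fixed initialization). *For problem (4), let $\varepsilon=10n^{-9}$.*

*(i) SVRG with $(\alpha,b,T)=(1,1,n)$ reaches $\mathbb EL\le\varepsilon$ at cost at most $22n^2\ln n$.*

*(ii) Run SGD with any deterministic sequences of batch sizes and of learning rates in $[0,2/\lambda_{\max}]$, and output any deterministic convex combination of the iterates. Reaching $\mathbb EL\le\varepsilon$ costs more than $\frac1{64}n^3\ln n$. With a constant learning rate above $2/\lambda_{\max}$, no iterate reaches it.*

*(iii) Conversely, on any dataset as in Section 2.2 and from any initialization, full-batch gradient descent with learning rate $\alpha$ attains the expected loss of SVRG at no more than $n/2$ times its cost.*

To reduce the error in the second coordinate cheaply, SGD must use small batches. These deposit noise in the last $n-2$ coordinates, where it hardly decays. SVRG moves the second coordinate by only a fraction $1/n$ per outer loop, so its noise is far smaller.

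Problem (4) and this $\varepsilon$ also satisfy the hypotheses of Corollary 5. The two results therefore hold on the same dataset at the same accuracy, and only the initialization separates them.

## 5 Discussion

On interpolating quadratics, the conclusion of [NAC] holds up to an absolute constant as a statement about convergence rates, and it needs no Gaussian assumption. As a statement about every initialization and every budget, it can fail by a factor of order $n$, and by no more.

We did not optimize the constants, and we have not shown that 32 can be replaced by 1. The example uses a special initialization and a polynomially small target loss. Its restriction on scheduled learning rates is needed, since two full-batch steps of sizes $1$ and $n^2$ solve (4) exactly. Neither result covers momentum, random reshuffling or non-quadratic losses.

## References

[NAC] A non-asymptotic comparison of SVRG and SGD: tradeoffs between compute and speed. Manuscript.

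A. Defazio and L. Bottou. On the ineffectiveness of variance reduced optimization for deep learning. arXiv:1812.04529, 2018.

B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt and S. Lacoste-Julien. SVRG meets AdaGrad: painless variance reduction. arXiv:2102.09645, 2021.

B. Jin, Z. Zhou and J. Zou. An analysis of stochastic variance reduced gradient for linear inverse problems. *Inverse Problems*, 2022.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. *NeurIPS*, 2021.

S. Ma, R. Bassily and M. Belkin. The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.

K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.

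G. Pisier. The operator Hilbert space OH, complex interpolation and tensor norms. *Memoirs of the AMS*, 1996.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

D. Zou, J. Wu, V. Braverman, Q. Gu, D. Foster and S. Kakade. The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*, 2021.

D. Zou, J. Wu, V. Braverman, Q. Gu and S. Kakade. Risk bounds of multi-pass SGD for least squares in the interpolation regime. *NeurIPS*, 2022.

## A Lemma about Positive Maps

For a finite family $K=(K_\ell)$ of bounded random matrices, define
$$|K|_\otimes=\Big\|\sum_\ell\mathbb EK_\ell^{\otimes}\Big\|^{1/2}.$$

**Lemma 7** (Standard facts).

*(a) If $0\le_+\Phi\le_+\Psi$, then $\rho(\Phi)\le\rho(\Psi)$.*

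*(b) If $\Phi$ is positive, then $\|\Phi\|=\max\langle Y,\Phi X\rangle$ over PSD $X,Y$ of unit Frobenius norm. If $\Phi$ is also self-adjoint, then $\|\Phi\|$ is its largest eigenvalue.*

*(c) If $w_a>0$ and $\sum_aw_a=1$, then $(\sum_aK_a)^{\otimes}\le_+\sum_aw_a^{-1}K_a^{\otimes}$.*

*(d) The function $|\cdot|_\otimes$ is a seminorm, and it does not increase when some members of the family are replaced by zero. For fixed matrices $Q,R$, we have $|(QK_\ell R)_\ell|_\otimes\le\|Q\|\|R\|\,|K|_\otimes$.*

*Proof.* (a) Positivity gives $\|\Phi^kX\|\le\|X\|\|\Phi^kI\|$, so $\rho(\Phi)=\lim_k\|\Phi^kI\|^{1/k}$. The same holds for $\Psi$, and $\Psi^kI-\Phi^kI$ is PSD by induction.

(b) Splitting $X$ and $Y$ into positive and negative parts gives $|\langle Y,\Phi X\rangle|\le\langle|Y|,\Phi|X|\rangle$. This proves the first claim. The case $Y=X$ proves the second.

(c) For PSD $X$ and a vector $v$, Cauchy–Schwarz gives
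$$\Big\|\sum_aX^{1/2}K_a^\top v\Big\|^2\le\sum_aw_a^{-1}\|X^{1/2}K_a^\top v\|^2.$$

(d) By (b), $|K|_\otimes$ is the maximum over unit PSD $X,Y$ of the seminorms
$$\Big(\sum_\ell\mathbb E\|Y^{1/2}K_\ell X^{1/2}\|_F^2\Big)^{1/2}.$$
This gives the first two claims. The last follows from $(QK_\ell R)^{\otimes}=Q^{\otimes}K_\ell^{\otimes}R^{\otimes}$ and $\|Q^{\otimes}\|\le\|Q\|^2$. $\square$

## B The Proofs of Lemma 2 and Lemma 3

*Proof of Lemma 2.* For symmetric $X$, we have $\operatorname{tr}(XH_iXH_j)=\|H_i^{1/2}XH_j^{1/2}\|_F^2\ge0$. Hence
$$0\le\langle X,\mathcal KX\rangle=\frac{\alpha^2}n\sum_i\operatorname{tr}(XH_iXH_i)\le\frac{\alpha^2}n\sum_{i,j}\operatorname{tr}(XH_iXH_j)=n\langle X,\mathcal FX\rangle.\qquad\square$$

*Proof of Lemma 3.* Index one loop as $\theta_0,\dots,\theta_T$. Put $\xi_t=\alpha(\Sigma-\hat H_t)$ and $A_t=P+\xi_t$. The $\xi_t$ are i.i.d., symmetric, centered and independent of $\theta_0$. By (1), $\mathbb E\xi_t^{\otimes}=\mathcal N$ and $\mathbb EA_t^{\otimes}=\mathcal S$. The update is
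$$\theta_{t+1}=P\theta_t+\xi_t(\theta_t-\theta_0).\tag{5}$$
Thus $z_t=\theta_t-P^t\theta_0$ obeys $z_{t+1}=A_tz_t-\xi_t(I-P^t)\theta_0$, and
$$z_T=-\sum_{t=1}^{T-1}A_{T-1}\cdots A_{t+1}\,\xi_t\,(I-P^t)\theta_0 .$$

Define $W_{t,1}=\xi_t$ and $W_{t,\ell}=\xi_{t+\ell-1}A_{t+\ell-2}\cdots A_{t+1}\xi_t$ for $\ell\ge2$. Expand each $A$ as $P+\xi$, and group the terms by the latest time at which $\xi$ is chosen. This gives
$$\theta_T=\Big(P^T-\sum_{\ell=1}^{T-1}\sum_{t=1}^{T-\ell}P^{T-\ell-t}\,W_{t,\ell}\,(I-P^t)\Big)\theta_0 .$$

Each $W_{t,\ell}$ is centered. For two distinct pairs $(t,\ell)$, one of the intervals $[t,t+\ell-1]$ has an endpoint outside the other. The factor $\xi$ at that endpoint occurs in only one of the two matrices, so their entries are uncorrelated. All cross terms in the second moment therefore vanish. Finally, $\mathbb EW_{t,\ell}^{\otimes}=\mathcal C_\ell$ by independence. $\square$

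Below we write $W_\ell=W_{1,\ell}$. Its transpose has the same law as $W_\ell$, because reversing the order of the $\xi_t$ preserves their joint law.

## C The Proof of Theorem 4

Rank-one PSD matrices span the symmetric matrices, so convergence gives $\rho(\mathcal V)<1$. Every term of (3) is positive. In particular, Lemma 7(a) gives $\rho(\mathcal P^T)<1$, so the eigenvalues of $D$ lie in $(0,2)$. On this range $ss'\le s+s'$. Hence
$$\mathcal F\preceq\mathcal A,\qquad\mathcal K\preceq n\mathcal A.\tag{6}$$

If $T\le32$ or $b>n/2$, then $n\le32B$, and (i) follows from (6). In Sections C.1–C.4 we therefore assume $T>32$ and $b\le n/2$, so that $1/c_b\le2b$. Set
$$M=\lfloor T/8\rfloor,\qquad s_0=4/M.$$
Then $M\ge4$, $8M\le T\le10M$ and $s_0\le\min(1,40/T)$.

Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projectors of $D$ for the intervals $(0,s_0]$, $(s_0,1]$ and $(1,2)$. A symmetric matrix $X$ is *in band $a$* if $X=\Pi_aX\Pi_a$. An inequality $\preceq$ holds *on band $a$* if the corresponding inequality of quadratic forms holds for all such $X$.

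### C.1 Low curvature

On band 1 we have $ss'\le\frac{s_0}2(s+s')$. Lemma 2 gives
$$\mathcal K\preceq\frac{20n}T\,\mathcal A\quad\text{on band 1}.\tag{7}$$

### C.2 Intermediate curvature

**Lemma 8.** *$\mathcal N\preceq2(I-\mathcal P)$ on band 2.*

*Proof.* All families in this proof are indexed by $\Lambda=\{2j+2:M\le j<2M\}$. For $\ell\in\Lambda$, put $r_\ell=T-\ell$, and note that $r_\ell\ge4M$.

**Step 1: average over the starting time.** Define
$$Z_\ell=\sum_{a,a'\ge0,\ a+a'<r_\ell}P^aW_\ell P^{a'}.$$
Since $I-P^t=\sum_{a'<t}P^{a'}D$, we have
$$\sum_{t=1}^{r_\ell}P^{r_\ell-t}W_\ell(I-P^t)=Z_\ell D.$$
The $(t,\ell)$ term of (3) equals $\mathbb E\big(P^{r_\ell-t}W_\ell(I-P^t)\big)^{\otimes}$. Apply Lemma 7(c) with equal weights, and use $r_\ell\le T$. This gives
$$\tfrac1T\mathcal Z\mathcal F\le_+\mathcal V,\qquad\text{where }\mathcal Z=\sum_{\ell\in\Lambda}\mathbb EZ_\ell^{\otimes}.$$

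The matrix $Z_\ell^\top$ has the same law as $Z_\ell$, so $\mathcal Z$ is self-adjoint. Hence $\|\mathcal F^{1/2}\mathcal Z\mathcal F^{1/2}\|=\rho(\mathcal Z\mathcal F)\le T$ by Lemma 7(a). In other words,
$$\big|(D^{1/2}Z_\ell D^{1/2})_\ell\big|_\otimes\le\sqrt T.\tag{8}$$

**Step 2: undo the average on band 2.** Put
$$U_\ell=\Pi_2D^{-1/2}W_\ell D^{-1/2}\Pi_2,\qquad G_a=\Pi_2DP^a,\qquad \pi_j(K)=\sum_{a=0}^jG_aKG_{j-a}.$$
The series $\sum_{a\ge0}G_a$ converges absolutely to $\Pi_2$. Therefore
$$\Pi_2D^{1/2}Z_\ell D^{1/2}\Pi_2=\sum_{j<r_\ell}\pi_j(U_\ell)=U_\ell-\sum_{j\ge4M}\pi_j\big(\mathbf 1_{\{j\ge r_\ell\}}U_\ell\big).\tag{9}$$

We bound $\pi_j$ for $j\ge4M$. For $i\ge j/2$ we have $is_0\ge2$, so both $se^{-is}$ and $s^2e^{-is}$ decrease on $[s_0,1]$. Consequently
$$\|G_i\|\le s_0e^{-js_0/2},\qquad\|DG_i\|\le s_0^2e^{-js_0/2}.$$
Note that $G_a=\Pi_2(P^a-P^{a+1})$ and $G_i-G_{i+1}=DG_i$. For $h=\lfloor j/2\rfloor$, summation by parts gives
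$$\sum_{a=0}^hG_aKG_{j-a}=\Pi_2KG_j-\Pi_2P^{h+1}KG_{j-h}+\sum_{a=1}^h\Pi_2P^aK\,DG_{j-a}.$$
By Lemma 7(d), this operation, applied to each member of a family, multiplies its seminorm by at most $(2s_0+js_0^2/2)e^{-js_0/2}$. The terms with $a>h$ satisfy the same bound, with left and right exchanged.

The last sum in (9), as a family in $\ell$, thus has seminorm at most $\delta\,|U|_\otimes$, where
$$\delta=\sum_{j\ge4M}s_0(4+js_0)e^{-js_0/2}\le\int_{15}^\infty(4+y)e^{-y/2}\,dy=42e^{-7.5}<\tfrac15 .$$
Here we used $4Ms_0=16$, $s_0\le1$, and the fact that the integrand is decreasing.

From (8) and (9) we get $|U|_\otimes\le\sqrt T+\frac15|U|_\otimes$. Hence $|U|_\otimes^2\le\frac{25}{16}T\le16M$. For $Y$ in band 2, evaluate the quadratic form of $\sum_\ell\mathbb EU_\ell^{\otimes}$ at $D^{1/2}YD^{1/2}$. Since $\mathcal C_{2j+2}=\mathcal N\mathcal S^{2j}\mathcal N$, we obtain
$$\sum_{j=M}^{2M-1}\|\mathcal S^j\mathcal NY\|_F^2\le16M\langle Y,\mathcal FY\rangle\le16M\,\|(I-\mathcal P)Y\|_F^2.\tag{10}$$
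The last inequality holds because $1-(1-s)(1-s')\ge\max(s,s')$ for $s,s'\in[0,1]$.

**Step 3: exclude growth.** Let $\Omega$ be the spectral projector of $\mathcal S$ for the eigenvalues of modulus greater than 1. For $0\le i\le M\le j$, we have $\|\Omega\mathcal S^i\mathcal NY\|_F\le\|\mathcal S^j\mathcal NY\|_F$. So (10) gives, for $Y$ in band 2,
$$\|\Omega\mathcal S^i\mathcal NY\|_F\le4\|(I-\mathcal P)Y\|_F\qquad(0\le i\le M).\tag{11}$$

Take $X$ in band 2 with $\|X\|_F=1$, and let $\Delta=\langle X,(I-\mathcal P)X\rangle$. The map $\mathcal P$ preserves band 2, and its eigenvalues there lie in $[0,1-s_0]$. Hence $\Delta\in[s_0,1]$. Since $(1-u)^2/(1-u^2)\le1-u$ on $[0,1)$, we also have
$$\sum_{k\ge0}\|(I-\mathcal P)\mathcal P^kX\|_F^2\le\Delta.$$
Now use the identity
$$\mathcal S^M=\mathcal P^M+\sum_{k=0}^{M-1}\mathcal S^{M-1-k}\mathcal N\mathcal P^k.$$
By (11) and Cauchy–Schwarz, $\|\Omega\mathcal S^MX\|_F\le1+4\sqrt{M\Delta}$. Also $\|(I-\Omega)\mathcal S^MX\|_F\le1$. Therefore
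$$\|\mathcal S^MX\|_F\le2+4\sqrt{M\Delta}.$$

Suppose that $\langle X,\mathcal NX\rangle>2\Delta$. Then $\langle X,\mathcal SX\rangle>1+\Delta$. Jensen's inequality for $u\mapsto u^{2M}$ and the spectral measure of $X$ gives
$$\|\mathcal S^MX\|_F\ge(1+\Delta)^M\ge2^{M\Delta}.$$
But $y=M\Delta\ge4$, and $2^y>2+4\sqrt y$ for all $y\ge4$. This is a contradiction. $\square$

We have $\mathcal K=\mathcal F+\mathcal N/c_b$ and $I-\mathcal P=\mathcal A-\mathcal F\preceq\mathcal A$. On band 2 we also have $\mathcal F\preceq\frac12\mathcal A$. Lemma 8 therefore gives
$$\mathcal K\preceq(\tfrac12+4b)\mathcal A\preceq\tfrac92b\,\mathcal A\quad\text{on band 2}.\tag{12}$$

### C.3 High curvature

Let $t$ be the odd member of $\{T-1,T-2\}$, and let $\ell=T-t\in\{1,2\}$. The $(t,\ell)$ term of (3) is $\mathcal N^\ell\mathcal J$, where $\mathcal J=(I-P^t)^{\otimes}$ is positive definite. By Lemma 7(a), $\rho(\mathcal N^\ell\mathcal J)<1$. Hence $\mathcal N^\ell\preceq\mathcal J^{-1}$.

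For $s\in(1,2)$ and odd $t$, we have $1-(1-s)^t\ge1$. So $\mathcal N^\ell\preceq I$ on band 3. When $\ell=2$, this says $\|\mathcal NX\|_F\le\|X\|_F$ for $X$ in band 3. In both cases it follows that $\mathcal N\preceq I$ on band 3. Since $2I\preceq\mathcal A$ there, (6) gives
$$\mathcal K\preceq\mathcal F+2bI\preceq(1+b)\mathcal A\preceq2b\,\mathcal A\quad\text{on band 3}.\tag{13}$$

### C.4 Combining the bands

Let $k_1,k_2,k_3$ be the coefficients of $\mathcal A$ in (7), (12) and (13). Put $\mathcal G=\mathcal A^{-1}$. This map is positive, because $\mathcal GX=\int_0^\infty e^{-uD}Xe^{-uD}du$. It commutes with the orthogonal projectors $\Pi_a^{\otimes}$. Since $\mathcal K\succeq0$, the band estimates say that
$$\|\mathcal K^{1/2}\mathcal G\,\Pi_a^{\otimes}\mathcal K^{1/2}\|=\|\mathcal G^{1/2}\Pi_a^{\otimes}\mathcal K\,\Pi_a^{\otimes}\mathcal G^{1/2}\|\le k_a.$$

Take weights $w_a$ proportional to $\sqrt{k_a}$ and summing to 1. Lemma 7(c), applied to $I=\Pi_1+\Pi_2+\Pi_3$, gives $\mathcal G\mathcal K\le_+\sum_aw_a^{-1}\mathcal G\,\Pi_a^{\otimes}\mathcal K$. By Lemma 7(a),
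$$\rho(\mathcal G\mathcal K)\le\Big\|\sum_aw_a^{-1}\mathcal K^{1/2}\mathcal G\,\Pi_a^{\otimes}\mathcal K^{1/2}\Big\|\le\Big(\sum_a\sqrt{k_a}\Big)^2.$$
By Cauchy–Schwarz,
$$\Big(\sum_a\sqrt{k_a}\Big)^2=\Big(\sqrt{20}\sqrt{n/T}+\tfrac52\sqrt{2b}\Big)^2\le\Big(20+\tfrac{25}4\Big)B\le32B.$$
Since $\rho(\mathcal G\mathcal K)=\|\mathcal G^{1/2}\mathcal K\mathcal G^{1/2}\|$, this proves (i).

### C.5 The two loss bounds

For (ii), take $a=b'/(66B)$ in (2). By (6), part (i) and $b'\le B$,
$$\mathcal F+c_{b'}(\mathcal K-\mathcal F)\preceq\mathcal F+\mathcal K/b'\preceq(33B/b')\,\mathcal A.$$
Hence $\mathcal R\preceq I-\frac a2\mathcal A\preceq(1-\eta\mu)I$, and Lemma 7(b) gives $\|\mathcal R\|\le1-\eta\mu$. After $t=C/b'$ steps,
$$\mathbb EL=\tfrac12\big\langle\Sigma,\mathcal R^t(\theta^{(0)}\theta^{(0)\top})\big\rangle\le\tfrac12\|\Sigma\|_F\|\theta^{(0)}\|^2e^{-\eta\mu t},$$
which is the claimed bound.

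For (iii), equation (5) gives $\mathbb E\theta^{(t)}=P^t\theta^{(0)}$ for SVRG, for any hyperparameters. By convexity,
$$\mathbb EL(\theta^{(t)})\ge L(P^t\theta^{(0)}).\tag{14}$$
Taking $t=C/B$ finishes the proof. $\square$

## D The Proof of Corollary 5

Suppose that SVRG attains $\mathbb EL\le\varepsilon$ on the unit ball after $m$ loops, at cost $C$. Since $\varepsilon\le\mu/8$ and the iteration is linear, $\mathbb E\|\theta^{(mT)}\|^2\le\frac14\|\theta^{(0)}\|^2$ for every $\theta^{(0)}$. Iterating this bound shows that SVRG converges, so Theorem 4 applies.

Convergence gives $0<\alpha\mu<2\mu/\lambda_{\max}\le\frac12$, so $(1-\alpha\mu)^2\ge e^{-3\alpha\mu}$. Put $q=\ln\frac{\mu}{2\varepsilon}$. Theorem 4(iii) gives $C\ge Bq/(3\alpha\mu)$.

The assumption on $\varepsilon$ gives $\ln\frac{\|\Sigma\|_F}{2\varepsilon}\le2q$. By Theorem 4(ii) with $b'=1$, SGD reaches $\varepsilon$ on the unit ball at cost
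$$\lceil132Bq/(\alpha\mu)\rceil\le396C+1\le400C.\qquad\square$$

## E The Proof of Theorem 6

Let $\lambda_1,\dots,\lambda_n$ be the diagonal entries of $\Sigma$ in (4). Since $\frac1n\sum_ih_ih_i^\top=I$, the average Hessian is indeed $\Sigma$. The $j$-th entry of every $x_i$ has square $\lambda_j$. So (1) gives, for each fixed vector $y$,
$$\operatorname{Var}\big((\hat Hy)_j\big)=c_b\,\lambda_j\sum_{k\ne j}\lambda_ky_k^2.\tag{15}$$

*Proof of (i).* In loop $m$, let $\tilde\theta=\theta^{(mn)}$ and $e_t=\theta^{(mn+t)}-\tilde\theta$. Define
$$u_m=\mathbb E\tilde\theta_1^2,\qquad v_m=\lambda_2\mathbb E\tilde\theta_2^2,\qquad w_m=\sum_{j\ge3}\lambda_j\mathbb E\tilde\theta_j^2,$$
$$a_m=\max_{0\le t<n}\sum_{j\ge2}\lambda_j\mathbb Ee_{t,j}^2,\qquad d_m=\max_{0\le t<n}\sum_{j\ge1}\lambda_j\mathbb Ee_{t,j}^2 .$$
By (5) and (15), each step multiplies coordinate $j$ by $1-\lambda_j$ and adds a martingale difference of variance at most $\lambda_jd_m$.

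For $j=1$, the multiplier is zero and the variance is at most $a_m$. Hence
$$u_{m+1}\le a_m,\qquad d_m\le2a_m+u_m.$$

For $j\ge2$ and $t<n$, we have $\mathbb Ee_{t,j}^2\le(n\lambda_j)^2\mathbb E\tilde\theta_j^2+n\lambda_jd_m$. Since $\sum_{j\ge2}\lambda_j^2\le2n^{-4}$, this gives
$$a_m\le n^{-2}v_m+n^{-6}w_m+2n^{-3}d_m.$$
Summing the variances over a full loop gives
$$v_{m+1}\le e^{-2/n}v_m+n^{-3}d_m,\qquad w_{m+1}\le w_m+n^{-6}d_m.$$

Let $g_m=n^{-2}e^{-m/n}+n^{-9}$ and $m_*=\lceil7n\ln n\rceil$. We claim that, for $m\le m_*$,
$$u_m\le4n^{-2}g_m,\qquad v_m\le g_m,\qquad w_m\le8n^{-8}\sum_{k<m}g_k.\tag{16}$$
The last bound implies $w_m\le8n^{-8}(2n^{-1}+m_*n^{-9})\le17n^{-9}$.

The claim holds at $m=0$. If it holds at some $m<m_*$, then
$$a_m\le(n^{-2}+17n^{-6}+8n^{-5})g_m+4n^{-3}a_m.$$
So $a_m\le2n^{-2}g_m$ and $d_m\le8n^{-2}g_m$. Since $e^{-2/n}+8n^{-5}\le e^{-1/n}$ and $e^{-1/n}g_m\le g_{m+1}$, the three bounds in (16) follow at $m+1$.

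Finally, $g_{m_*}\le2n^{-9}$, so $2\mathbb EL=u_{m_*}+v_{m_*}+w_{m_*}\le20n^{-9}$. The cost is $3nm_*\le22n^2\ln n$.

*Proof of (ii).* Here $\lambda_{\max}=1$. Let $(\eta_t,b_t)$ be the schedule, and let $\bar\theta=\sum_t\omega_t\theta^{(t)}$ be the output. Suppose that $\mathbb EL(\bar\theta)\le\varepsilon$ and $C=\sum_tb_t\le\frac1{64}n^3\ln n$.

The mean of the second coordinate is $\phi_t=\prod_{s<t}(1-\eta_sn^{-2})>0$. The loss bound forces $\sum_t\omega_t\phi_t\le\sqrt{20}\,n^{-7/2}$. So there is a first time $t_1$ with $\phi_{t_1}<n^{-1/4}$, and $\sum_{t\ge t_1}\omega_t\ge0.9$. From $1-x\ge e^{-2x}$ on $[0,\frac12]$ we get
$$\sum_{t<t_1}\eta_t\ge\tfrac18n^2\ln n.$$

At most $2C/n$ steps have $b_t>n/2$. They contribute at most $4C/n\le\frac1{16}n^2\ln n$ to this sum. Let $J=\{t<t_1:b_t\le n/2\}$, so that $\sum_{t\in J}\eta_t\ge\frac1{16}n^2\ln n$. By Cauchy–Schwarz,
$$\sum_{t\in J}\eta_t^2c_{b_t}\ge\sum_{t\in J}\frac{\eta_t^2}{2b_t}\ge\frac{\big(\sum_{t\in J}\eta_t\big)^2}{2C}\ge\frac{n\ln n}8.$$

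Fix $j\ge3$. The coordinate $\bar\theta_j$ is a deterministic linear combination of the martingale differences added to coordinate $j$, and these are uncorrelated. By (15), the difference added at step $t\in J$ has variance at least
$$\eta_t^2c_{b_t}\,n^{-4}\,n^{-2}\phi_t^2\ge\eta_t^2c_{b_t}\,n^{-13/2}.$$
There are at most $C$ steps, so its coefficient in $\bar\theta_j$ is
$$\sum_{r>t}\omega_r\prod_{t<s<r}(1-\eta_sn^{-4})\ge0.9\,(1-2Cn^{-4})\ge2^{-1/2}.$$
Summing over $t\in J$ and $j\ge3$ gives
$$2\mathbb EL(\bar\theta)\ge(n-2)\,n^{-4}\cdot\tfrac12n^{-13/2}\cdot\frac{n\ln n}8\ge\frac{\sqrt n\ln n}{32}\,n^{-9}>20n^{-9},$$
because $\sqrt n\ln n>640$ for $n\ge2^{13}$. This contradicts $\mathbb EL(\bar\theta)\le\varepsilon$.

For a constant learning rate $\eta>2$, we have $|\mathbb E\theta_1^{(t)}|=|1-\eta|^tn^{-2}\ge n^{-2}$. Hence $\mathbb EL(\theta^{(t)})\ge\frac12n^{-4}>\varepsilon$ for every $t$.

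*Proof of (iii).* By (14), $t$ steps of gradient descent with learning rate $\alpha$ give a loss no larger than the expected loss of $t$ steps of SVRG. The respective costs are $nt$ and $Bt\ge2t$. $\square$
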